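# Recovering the i.i.d. limit in conditional copula estimation under latent Gaussian long memory

Claude

*Autonomous unpublished manuscript*

**Abstract** The conditional copula $C_x$ describes the dependence between two responses at a value $x$ of a covariate. Its two standard kernel estimators are known to keep their i.i.d. limits under fast enough strong mixing. This paper treats long memory in a smooth nonparametric model. The responses are driven by a latent stationary Gaussian sequence, independent of the covariate, whose shifts act on each response through increasing maps. For bandwidths of order $n^{-1/5}$ and memory parameter $d$, the two estimators keep their limits, in nondegenerate cases, if and only if $d<3/10$. A third estimator is constructed that has the i.i.d. Gaussian limit for every $d<1/2$. It requires the latent autocovariance at lag $j$ to be a finite sum of unknown powers of $j$, up to an error $O(j^{-\beta})$ with $\beta>8d-2$; this covers ARFIMA sequences. The exponent is sharp: if $1-2d\le\beta<8d-2$, no estimator attains the rate $n^{-2/5}$ uniformly. The conditional margins, in contrast, cannot be estimated uniformly faster than $n^{d-1/2}$. Weak convergence is established on compact subsets of the open unit square.

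**Keywords** conditional copula · extrapolation · long memory · minimax lower bound · weak convergence

## 1 Introduction

Sklar's Theorem splits the law of a random vector into its margins and a copula. Following [16], it can be applied to the distribution function $H_x$ of a pair $\mathbf Y=(Y_1,Y_2)$ given a real covariate $X=x$. If the margins $F_{1x},F_{2x}$ are continuous, the conditional copula $C_x$ is determined by

$$H_x(y_1,y_2)=C_x\{F_{1x}(y_1),F_{2x}(y_2)\}.$$

Two kernel estimators of $C_x$ were introduced by [8], and their Gaussian limits for i.i.d. data were obtained by [19]. According to [3], these limits are unchanged when the strong mixing coefficients are $O(r^{-a})$ with $a>6$. This raises two questions. How strong must serial dependence be before it matters? And when it does, is the loss due to the estimators or to the problem itself?

Both questions are answered here in the following framework. Let $R=(R_t)$ be an unobserved stationary Gaussian sequence in $\mathbb R^m$, independent of the covariate sequence $X=(X_t)$, and let $\Gamma(j)=\mathrm E(R_{t+j}R_t^\top)$. Given $X$ and $R$, the pairs $\mathbf Y_t$ are independent, with an unknown smooth density $q(R_t,X_t,\cdot)$. The structural assumption is that, at the covariate value $x$, a shift of $R_t$ acts on each response through an increasing map. Two examples are

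$$Y_{jt}=\mu_j(X_t)+\sigma_j(X_t)(R_{jt}+\xi_{jt}),\qquad Y_{jt}=\mu_j(X_t)+\sigma_j(X_t)\,e^{R_{jt}}\xi_{jt},\tag{1}$$

where the joint law of $(\xi_{1t},\xi_{2t})$ is unknown and may depend on $X_t$. The first contains the Gaussian autoregression simulated in [3] and its fractionally integrated version. The second is a bivariate form of the long-memory stochastic volatility model of [4]. The covariate may itself have long memory. The precise assumptions, $\mathcal A_1$–$\mathcal A_4$, are listed in Appendix A.

Suppose that $\Gamma(j)$ decays like $j^{2d-1}$ and that the bandwidth is of order $n^{-1/5}$. Under $\mathcal A_1$–$\mathcal A_4$, and away from the boundary of the unit square, the results are as follows.

1. In nondegenerate cases, the two estimators of [8] keep their i.i.d. limits exactly when $d<3/10$.
2. A new rank-based estimator has the i.i.d. limit for every $d<1/2$, provided that $\Gamma(j)$ is a finite sum of powers of $j$ up to an error $O(j^{-\beta})$ with $\beta>8d-2$. The powers need not be known, only bounds on their number and size. This is the main result.
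3. No estimator attains the rate $n^{-2/5}$ uniformly if $1-2d\le\beta<8d-2$. Even with $\Gamma$ known, the margins cannot be estimated uniformly faster than $n^{d-1/2}$.

For instance, with ARFIMA memory $d=0.45$, the margins cannot be learned faster than $n^{-0.05}$ and the estimators of [8] converge at the rate $n^{-0.1}$. Yet $C_x$ can be estimated at the rate $n^{-0.4}$, with the bias and covariance of the i.i.d. case.

For kernel regression with long-memory errors, the usual condition for an i.i.d. limit amounts to $d<1/10$; see [5] and [13]. It was observed by [7] that the shape of a regression function is far less sensitive to long memory than its level. The cancellation of the first Hermite term in location-invariant statistics, which is behind item 1, is also known; see for instance [14]. Unconditional copula estimators under Gaussian long memory were studied by [2] and [17], with rates that depend on the memory. To my knowledge, none of this work gives a counterpart of item 2, where the slowly converging terms of all Hermite orders have to be removed without knowing $q$.

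Section 2 deals with the two existing estimators, Section 3 with the new one, and Section 4 with lower bounds. The lemmas are proved in Appendix B.

## 2 Investigation of the two kernel estimators

### 2.1 Description of the estimators

The data are $(X_t,\mathbf Y_t)$, $1\le t\le n$. Let $K$ be a symmetric, continuously differentiable density supported on $[-1,1]$, with $\mathfrak u_1=\int z^2K$ and $\mathfrak u_2=\int K^2$. For a bandwidth $h$, put $N=nh$ and $z_t=(X_t-x)/h$. The local linear weights are

$$w_t(x)=\frac{K(z_t)}{N}\,\frac{\mathfrak s_2-z_t\mathfrak s_1}{\mathfrak s_0\mathfrak s_2-\mathfrak s_1^2},\qquad \mathfrak s_l=\frac1N\sum_t z_t^lK(z_t).$$

Let $H_{xh}(\mathbf y)=\sum_tw_t(x)\mathbb I(\mathbf Y_t\le\mathbf y)$, with margins $F_{1xh},F_{2xh}$, and let

$$G_{xh}(\mathbf u)=\sum_tw_t(x)\,\mathbb I\{F_{1X_th}(Y_{1t})\le u_1,\ F_{2X_th}(Y_{2t})\le u_2\}.$$

For $H$ with margins $F_1,F_2$, write $\Lambda(H)(\mathbf u)=H\{F_1^{-1}(u_1),F_2^{-1}(u_2)\}$. The two estimators are $C_{xh}=\Lambda(H_{xh})$ and $\widetilde C_{xh}=\Lambda(G_{xh})$.

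### 2.2 Weak convergence

Fix $\mathcal U=[u_0,1-u_0]^2$ with $0<u_0<1/2$. Let $\mathbf F_x^{-1}(\mathbf u)=(F_{1x}^{-1}(u_1),F_{2x}^{-1}(u_2))$, $C_x^{[j]}=\partial C_x/\partial u_j$ and

$$\mathcal L\xi(\mathbf u)=\xi(\mathbf u)-C_x^{[1]}(\mathbf u)\,\xi(u_1,1)-C_x^{[2]}(\mathbf u)\,\xi(1,u_2).$$

Let $f_X$ be the density of $X_t$, and let $\mathbb B$ be the centered Gaussian process with covariance $\mathfrak u_2\{C_x(\mathbf u\wedge\mathbf u')-C_x(\mathbf u)C_x(\mathbf u')\}/f_X(x)$. When $nh^5\to\kappa^2$, the i.i.d. limits of $\sqrt N(C_{xh}-C_x)$ and $\sqrt N(\widetilde C_{xh}-C_x)$ are

$$\mathbb C_x=\mathcal L\mathbb B+\tfrac12\kappa\mathfrak u_1\,\mathcal L(\ddot H_x\circ\mathbf F_x^{-1}),\qquad \widetilde{\mathbb C}_x=\mathcal L\mathbb B+\tfrac12\kappa\mathfrak u_1\,\ddot C_x,$$

where dots denote derivatives in $x$.

Let $Q(r,z,\cdot)$ be the distribution function of $q(r,z,\cdot)$ and put $H_x^\alpha=\mathrm E\,Q(R_0+\alpha,x,\cdot)$. By $\mathcal A_4$, the copula of $H_x^\alpha$ is $C_x$ for every $\alpha$. Matrices carry the Frobenius norm and inner product. With $\bar R=n^{-1}\sum_tR_t$, define

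$$\rho_n^2=\frac1{n^2}\sum_{t,t'\le n}\|\Gamma(t-t')\|^2,\qquad \Delta_n=\frac1n\sum_t(R_t-\bar R)(R_t-\bar R)^\top-\Gamma(0),$$

and the matrix-valued function $\Psi=\frac12\mathcal L(\nabla_\alpha^2H_x^\alpha|_{\alpha=0}\circ\mathbf F_x^{-1})$.

**Proposition 1** *Assume $\mathcal A_1$–$\mathcal A_4$, $nh\to\infty$ and $nh^5\to\kappa^2<\infty$.*

*(i) Uniformly on $\mathcal U$,*

$$C_{xh}-C_x=N^{-1/2}\mathbb Z_n+\langle\Delta_n,\Psi\rangle+o_{\mathbb P}(N^{-1/2}+\rho_n),$$

*where $\Delta_n=O_{\mathbb P}(\rho_n)$ and, conditionally on $R$, $\mathbb Z_n$ converges weakly to $\mathbb C_x$ in $\ell^\infty(\mathcal U)$. The same holds for $\widetilde C_{xh}$ with limit $\widetilde{\mathbb C}_x$. Hence both estimators have their i.i.d. limits if $nh\rho_n^2\to0$.*

*(ii) Suppose that $j^{1-2d}\Gamma(j)\to\Omega$ for some $d\in(0,1/2)$ and a symmetric positive definite $\Omega$, and that $\Psi\not\equiv0$ on $\mathcal U$. Then each estimator has its i.i.d. limit if and only if $hn^{4d-1}\to0$.*

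The condition $\Psi\not\equiv0$ holds in both models (1). Indeed, $2\Psi_{12}(\mathbf u)$ is the density of $H_x$ at $\mathbf y=\mathbf F_x^{-1}(\mathbf u)$, multiplied by $\sigma_1(x)\sigma_2(x)$ in the first model and by $\{y_1-\mu_1(x)\}\{y_2-\mu_2(x)\}$ in the second.

### 2.3 Proof of Proposition 1

Let $\mathcal Y$ be the union of a large compact interval and $\{\infty\}$. The delta method will be used in the following form. Suppose that distribution functions $H_n$ converge to $H_x$ in $C^1(\mathcal Y^2)$. Suppose also that distribution functions $\widehat H_n$ satisfy $\widehat H_n=H_n+\eta_n\{\xi_n+o_{\mathbb P}(1)\}$ on $\mathcal Y^2$, where $\eta_n\to0$ and $\xi_n$ is bounded and asymptotically equicontinuous in probability. Then, on $\mathcal U$,

$$\Lambda(\widehat H_n)=\Lambda(H_n)+\eta_n\{\mathcal L(\xi_n\circ\mathbf F_x^{-1})+o_{\mathbb P}(1)\}.\tag{2}$$

Indeed, by monotonicity the first marginal quantile moves by $-\eta_n\xi_n(y_1,\infty)/F_{1x}'(y_1)+o_{\mathbb P}(\eta_n)$, where $y_1=F_{1x}^{-1}(u_1)$. The second moves in the same way, and substitution gives (2).

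Let $f_t$ be the density of $X_t$ given its past, and define

$$\bar H_z=\frac{\sum_tf_t(z)\,Q(R_t,z,\cdot)}{\sum_tf_t(z)},\qquad \bar C_z=\Lambda(\bar H_z).$$

The next lemma says that both estimators behave as if the sample were i.i.d. from this random law.

**Lemma 1** *One has $C_{xh}=\bar C_x+N^{-1/2}\{\mathbb Z_n+o_{\mathbb P}(1)\}$ on $\mathcal U$, with $\mathbb Z_n$ as in Proposition 1. The analogous statement holds for $\widetilde C_{xh}$.*

It remains to expand $\bar H_x=\sum_tp_tQ(R_t,x,\cdot)$, where the weights $p_t\propto f_t(x)$ are independent of $R$ and uniformly $O_{\mathbb P}(1/n)$. Write $q(r)=q(r,x,\mathbf y)$ and

$$\psi(r)=q(r)-\mathrm Eq(R_0)-r^\top\mathrm E\nabla q(R_0)-\tfrac12\langle rr^\top-\Gamma(0),\mathrm E\nabla^2q(R_0)\rangle.$$

This function has Hermite rank at least three. By Lemma 1 of [1], $\mathrm{Cov}\{\psi(R_0),\psi(R_j)\}=O(\|\Gamma(j)\|^3)\,\mathrm E\psi(R_0)^2$. Since $\Gamma(j)\to0$, one has $n^{-2}\sum\|\Gamma(t-t')\|^3=o(\rho_n^2)+O(1/n)$. Assumption $\mathcal A_3$ then gives

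$$\int\Big|\sum_tp_t\psi(R_t)\Big|\,\mathrm d\mathbf y=o_{\mathbb P}(\rho_n)+O_{\mathbb P}(n^{-1/2}).$$

By the Cauchy–Schwarz inequality, $\mathrm E|\bar R|^2=O(\rho_n)$, and a variance computation gives $\Delta_n=O_{\mathbb P}(\rho_n)$. Put $\alpha_n=\sum_tp_tR_t$. Since $\mathrm{Cov}\{f_0(x),f_j(x)\}\to0$, the same two computations give

$$\alpha_n-\bar R=o_{\mathbb P}(\rho_n^{1/2}),\qquad \sum_t(p_t-n^{-1})\{R_tR_t^\top-\Gamma(0)\}=o_{\mathbb P}(\rho_n)+O_{\mathbb P}(n^{-1/2}).$$

Comparison with the second-order Taylor expansion of $H_x^\alpha$ at $\alpha=0$ now yields

$$\bar H_x=H_x^{\alpha_n}+\tfrac12\langle\Delta_n,\nabla^2_\alpha H_x^\alpha|_{\alpha=0}\rangle+o_{\mathbb P}(\rho_n+N^{-1/2}).$$

As $\Lambda(H_x^{\alpha_n})=C_x$, part (i) follows from (2) and Lemma 1.

For part (ii), if $d\le1/4$ then $N\rho_n^2=O(h\log n)\to0$ and $hn^{4d-1}\to0$. If $d>1/4$ then $\rho_n\asymp n^{2d-1}$, so only necessity needs a proof. Choose $\mathbf u$ with $\Psi_0=\Psi(\mathbf u)\ne0$. The variance formula for Gaussian quadratic forms gives

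$$n^{2-4d}\,\mathrm{Var}\langle\Delta_n,\Psi_0\rangle\to2\,\|\Omega^{1/2}\Psi_0\Omega^{1/2}\|^2\iint_{[0,1]^2}\bar k^2>0,$$

where $\bar k$ is the kernel $|t-t'|^{2d-1}$ centered in both variables. The variables $\zeta_n=\langle\Delta_n,\Psi_0\rangle/\rho_n$ are Gaussian polynomials of degree two that are bounded in $L^2$, hence in $L^4$. Every subsequential weak limit $\zeta$ is therefore nondegenerate.

Suppose that $\sqrt N\rho_n\to c_0\in(0,\infty]$ along a subsequence. If $c_0=\infty$, the normalized error at $\mathbf u$ is not tight. Otherwise it has a subsequential limit $\mathbb C_x(\mathbf u)+c_0\zeta$ with independent summands, whose variance exceeds that of $\mathbb C_x(\mathbf u)$. The argument for $\widetilde C_{xh}$ is identical. ∎

## 3 Investigation of a third estimator of $C_x$

### 3.1 Description of the estimator

Let $d\in[3/10,1/2)$, $D=1-2d$, $\beta\in[D,2]$ and $L\in\mathbb N$. Denote by $\mathcal M(d,\beta,L)$ the class of autocovariance functions such that $\Gamma(0)$ has its eigenvalues in $[1/L,L]$ and

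$$\Big\|\Gamma(j)-\sum_{\iota=1}^L\Omega_\iota\,j^{-D_\iota}\Big\|\le Lj^{-\beta},\qquad j\ge1,\tag{3}$$

for some $D_\iota\in[D,2]$ and $\|\Omega_\iota\|\le L$. The matrices $\Omega_\iota$ may vanish, so $d$ is only an upper bound on the memory. Cross-covariances of fractional noises are ratios of Gamma functions, which have complete expansions in powers of $j$. Hence every nonsingular vector ARFIMA sequence with memory parameters at most $d$ belongs to $\mathcal M(d,2,L)$ for some $L$.

The construction rests on two ideas. First, ranks are computed only among observations that are close in time compared with $n$. This removes the slow fluctuations of $R$, much as increments do for quadratic variations [11]. Second, the dependence left among the ranked observations creates a bias that is a sum of powers of their spacing. This bias is removed by extrapolating to infinite spacing.

Assume $\beta>8d-2$ and $h=n^{-1/5+o(1)}$. One can then fix $\tau$ such that

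$$\frac{2}{5\beta}<\tau<\frac1{5(1-2D)},\tag{4}$$

and necessarily $1/5<\tau<1$ and $\beta>2/5$. For a small $\varepsilon>0$, set

$$k=\lceil n^\varepsilon\rceil,\quad J=2k+1,\quad W=\lceil k^4/h\rceil,\quad P=\lceil1/\varepsilon\rceil,\quad S=(LP+1)^P,$$

and let $g_s=2^s\lceil n^\tau/W\rceil$ for $s=0,\dots,2S$.

*Slots and groups.* Cut time into consecutive *slots* of length $W$, and into *blocks* of $Jg_{2S}$ slots, discarding the last incomplete block. A block has length $M\asymp kn^\tau$. At scale $s$, cut each block into runs of $Jg_s$ slots. Split each run into $g_s$ arithmetic progressions of $J$ slots with step $g_s$. These progressions are the *groups* of scale $s$.

*Weights.* Let $V_t\in\{1/W,\dots,1\}$ be the relative position of $t$ in its slot. Let $\pi(V,z)$ be the vector of monomials $V^iz^j$ with $i\le P^2$ and $j\le2$, starting with 1, and let $\pi_t=\pi(V_t,z_t)$. With $\hat f=\mathfrak s_0$, define for a given slot

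$$\Sigma_0=\int_0^1\!\!\int\pi\pi^\top K(z)\,\mathrm dz\,\mathrm dV,\qquad \Sigma=\frac1{Wh\hat f}\sum_{t\in\text{slot}}K(z_t)\pi_t\pi_t^\top .$$

The slot is *regular* if $\|\Sigma-\Sigma_0\|\le1/k$, and a group is regular if all its slots are. In a regular slot, put

$$v_t=(Wh\hat f)^{-1}K(z_t)\,\pi_t^\top\Sigma^{-1}\Sigma_0(1,0,\dots,0)^\top.$$

These are calibration weights in the sense of [6]. They are nonnegative for large $n$ and satisfy

$$\sum_{t\in\text{slot}}v_t\pi_t=\int_0^1\!\!\int\pi(V,z)K(z)\,\mathrm dz\,\mathrm dV.\tag{5}$$

*Rank statistics.* For $a,b\in\{1,\dots,k\}$ and pairs $\mathbf y^0,\dots,\mathbf y^{2k}$, consider the event that $y_1^0$ is at most the $a$th smallest of $y_1^1,\dots,y_1^k$, and $y_2^0$ is at most the $b$th smallest of $y_2^{k+1},\dots,y_2^{2k}$. Let $\chi_{ab}$ be its indicator, averaged over all orderings of the $J$ pairs. If there are $\nu_s$ regular groups $\mathcal G$ of scale $s$, define

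$$T_s(a,b)=\frac1{\nu_s}\sum_{\mathcal G}\sum_{\mathbf t}v_{\mathbf t}\,\chi_{ab}(\mathbf Y_{t_1},\dots,\mathbf Y_{t_J}),\qquad v_{\mathbf t}=v_{t_1}\cdots v_{t_J}.\tag{6}$$

Here $\mathbf t$ ranges over all choices of one time in each slot of $\mathcal G$. Set $T_s=0$ if $\nu_s=0$.

*Extrapolation.* For $\omega\in\mathbb R^{S+1}$ and $s\le S$, write $(\omega T)_s=\sum_{i=0}^S\omega_iT_{s+i}$. For each $(a,b)$, let $\hat\omega$ be a measurable minimizer of $\max_{s\le S}|(\omega T)_s-(\omega T)_0|$ subject to

$$\sum_i\omega_i=1,\qquad \sum_i|\omega_i|\le L_0:=\Big(\frac{1+2^{-D}}{1-2^{-D}}\Big)^S.$$

Put $\widehat T(a,b)=(\hat\omega T)_0$. This is Richardson extrapolation with unknown exponents. The device of fitting a bounded filter to the data comes from adaptive signal recovery; see [12] and [15].

*Final combination.* Let $B_a$ have the Beta$(a,k+1-a)$ law. For $u\in[u_0,1-u_0]$, let $\lambda_a(u)$ be supported on the points $a_i=\lfloor ku+i\sqrt k\rfloor$, $0\le i<P$, and solve

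$$\sum_a\lambda_a(u)\,\mathrm E\{\sqrt k(B_a-u)\}^l=\mathbb I(l=0),\qquad 0\le l<P.\tag{7}$$

The matrix of this system converges, uniformly in $u$, to $\mathrm E\{i+\sqrt{u(1-u)}\,Z\}^l$ with $Z$ standard normal. This is a monic polynomial of degree $l$ in $i$, so the limiting determinant is a Vandermonde determinant. The $\lambda_a(u)$ therefore exist and are bounded for large $n$. The estimator is

$$\widehat C_{xh}(\mathbf u)=\sum_{a,b}\lambda_a(u_1)\lambda_b(u_2)\,\widehat T(a,b).$$

It depends on the responses only through their ranks, and it uses neither $q$ nor the exponents $D_\iota$.

### 3.2 Weak convergence

**Proposition 2** *Assume $\mathcal A_1$–$\mathcal A_4$ and $\Gamma\in\mathcal M(d,\beta,L)$, where $3/10\le d<1/2$ and $8d-2<\beta\le2$. Let $h=n^{-1/5+o(1)}$ and $nh^5\to\kappa^2<\infty$. Let $\tau$ satisfy (4), and let $\varepsilon$ be smaller than a positive constant depending only on $d,\beta,\tau$ and the exponent $\delta$ of $\mathcal A_1$. Then $\sqrt{nh}\,(\widehat C_{xh}-C_x)$ converges weakly in $\ell^\infty(\mathcal U)$ to the i.i.d. limit $\mathbb C_x$.*

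*Moreover, for fixed $q$ and a fixed law of $X$, $\sup_{\mathcal U}|\widehat C_{xh}-C_x|=O_{\mathbb P}\{(nh)^{-1/2}\}$ uniformly over $\Gamma\in\mathcal M(d,\beta,L)$.*

Since $8d-2<2$, the condition on $\beta$ holds for all the ARFIMA sequences mentioned above, whatever $d<1/2$. The result concerns what is asymptotically possible. The constants $P$ and $S$ are large, and no claim is made about finite samples.

### 3.3 Proof of Proposition 2

Let $\mathcal B_{ab}$ be the product of the laws of $B_a$ and $B_b$. Let $C^h$ be the copula of $H^h=\int H_{x+hz}K(z)\,\mathrm dz$. The following lemmas hold under the conditions of Proposition 2, uniformly in $s$, $a$ and $b$.

**Lemma 2** *One has $\nu_s=\{1+o_{\mathbb P}(1)\}\,n/(JW)$. Uniformly over regular slots, $v_t=\{1+o_{\mathbb P}(1)\}K(z_t)/\{Whf_X(x)\}$.*

**Lemma 3** *There are a set $\mathcal E\subset[D,\infty)$ with at most $S$ elements and numbers $c_\gamma(a,b)$, depending on $n$ but not on $s$, such that*

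$$\mathrm E\{T_s(a,b)\mid X\}=\int C^h\,\mathrm d\mathcal B_{ab}+\sum_{\gamma\in\mathcal E}c_\gamma(a,b)\,2^{-\gamma s}+o_{\mathbb P}(N^{-1/2}).$$

**Lemma 4** *On a suitable probability space there are processes $\mathbb B_n$, not depending on $s$, that converge weakly to $\mathbb B$ in $\ell^\infty([0,1]^2)$ and satisfy*

$$T_s(a,b)-\mathrm E\{T_s(a,b)\mid X\}=N^{-1/2}\int\mathcal L\mathbb B_n\,\mathrm d\mathcal B_{ab}+o_{\mathbb P}(N^{-1/2}).$$

Put $\theta_{ab}=\int(C^h+N^{-1/2}\mathcal L\mathbb B_n)\,\mathrm d\mathcal B_{ab}$. By Lemmas 3 and 4,

$$\eta:=\max_{s,a,b}\Big|T_s(a,b)-\theta_{ab}-\sum_\gamma c_\gamma(a,b)2^{-\gamma s}\Big|=o_{\mathbb P}(N^{-1/2}).$$

Let $\omega^*$ be the coefficient vector of the polynomial $\prod_{\gamma\in\mathcal E}(y-2^{-\gamma})/(1-2^{-\gamma})$. It satisfies the constraints imposed on $\hat\omega$ and annihilates each sequence $2^{-\gamma s}$. Hence $|(\omega^*T)_s-\theta_{ab}|\le L_0\eta$ for $s\le S$. By minimality, $|(\hat\omega T)_s-\widehat T|\le2L_0\eta$ for $s\le S$.

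The double sum $\sum_{i,j}\hat\omega_i\omega_j^*T_{i+j}$ is thus within $L_0^2\eta$ of $\theta_{ab}$ and within $2L_0^2\eta$ of $\widehat T$. Therefore $|\widehat T(a,b)-\theta_{ab}|\le3L_0^2\eta$, and uniformly on $\mathcal U$,

$$\widehat C_{xh}(\mathbf u)=\int(C^h+N^{-1/2}\mathcal L\mathbb B_n)\,\mathrm d\lambda_{\mathbf u}+o_{\mathbb P}(N^{-1/2}),\qquad \lambda_{\mathbf u}=\sum_{a,b}\lambda_a(u_1)\lambda_b(u_2)\mathcal B_{ab}.$$

The signed measure $\lambda_{\mathbf u}$ has mass one and bounded variation. By (7), its moments about $\mathbf u$ of orders $1,\dots,P-1$ vanish. Its absolute moment of order $P$ is $O(k^{-P/2})=O(n^{-1/2})$.

By $\mathcal A_3$, the derivatives of $C^h$ of order $P$ are bounded near $\mathcal U$, uniformly in $h$. Taylor's formula and (2) give

$$\int C^h\,\mathrm d\lambda_{\mathbf u}=C^h(\mathbf u)+O(n^{-1/2})=C_x(\mathbf u)+\tfrac12h^2\mathfrak u_1\mathcal L(\ddot H_x\circ\mathbf F_x^{-1})(\mathbf u)+o(N^{-1/2}).$$

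The process $\mathcal L\mathbb B_n$ is bounded in probability on $(0,1)^2$ and asymptotically equicontinuous near $\mathcal U$. Hence $\int\mathcal L\mathbb B_n\,\mathrm d\lambda_{\mathbf u}=\mathcal L\mathbb B_n(\mathbf u)+o_{\mathbb P}(1)$ uniformly on $\mathcal U$, which proves the weak convergence.

All the error bounds in Lemmas 2–4, and the bound on $\sup|\mathbb B_n|$, depend on $\Gamma$ only through $d,\beta,L$. The same is true of the bounds on $C^h$, because $\Gamma(0)$ ranges over a compact set. This gives the uniform statement. ∎

## 4 Lower bounds for arbitrary estimators

It is enough to consider a submodel. Let $m=1$, let $X_t,\xi_{1t},\xi_{2t}$ be independent standard normal variables, and let

$$Y_{jt}=\alpha+R_t+\xi_{jt},\qquad j=1,2.\tag{8}$$

Assumptions $\mathcal A_1$–$\mathcal A_4$ hold. Let $\Gamma_d$ be the autocovariance of fractional noise, with spectral density $|1-e^{\mathrm i\lambda}|^{-2d}/(2\pi)$.

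**Proposition 3** *Let $3/10\le d<1/2$ and $1-2d\le\beta\le2$, and let $L$ be large enough. There is $c_1>0$ such that, in model (8), for all large $n$ and every estimator $\hat\theta$:*

*(i) with $\alpha=0$,*

$$\sup_{\Gamma\in\mathcal M(d,\beta,L)}\mathbb P\Big\{|\hat\theta-C_x(\tfrac12,\tfrac12)|\ge c_1n^{-\beta/(2\beta+4d-1)}\Big\}\ge\tfrac14;$$

*(ii) with $\Gamma=\Gamma_d$,*

$$\sup_{|\alpha|\le1}\mathbb P\big\{|\hat\theta-F_{1x}(0)|\ge c_1n^{d-1/2}\big\}\ge\tfrac14.$$

The rate in (i) is slower than $n^{-2/5}$ exactly when $\beta<8d-2$. The threshold in Proposition 2 is therefore sharp, with only the case of equality left open. At $\beta=1-2d$, condition (3) merely bounds $\|\Gamma(j)\|$, and (i) gives the rate $n^{2d-1}$ of the two kernel estimators. Second-order conditions play a similar role in the estimation of the memory parameter [9].

*Proof.* For large $\ell$ and $0\le\eta\le1$, consider the stationary Gaussian AR(1) sequence with coefficient $\vartheta_\eta=1-(1+\eta)/\ell$ and innovation variance $\sigma^2=\ell^{2d-2}/2$. Its autocovariance is $\gamma_\eta(j)=\sigma^2\vartheta_\eta^j/(1-\vartheta_\eta^2)$. One has

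$$|1-\vartheta_0e^{\mathrm i\lambda}|^2\ge\tfrac12\big(\ell^{-2}+|1-e^{\mathrm i\lambda}|^2\big)\ge\sigma^2|1-e^{\mathrm i\lambda}|^{2d}.$$

Fractional noise is thus the sum of this sequence, with $\eta=0$, and an independent stationary Gaussian sequence. Only the AR(1) component will be modified. The Kullback–Leibler divergence between the laws of the data is then at most that between the two AR(1) paths.

For (i), take $\ell=n^{1/(2\beta+4d-1)}\le n$ and $\eta=c_2\ell^{1-2d-\beta}$ with $c_2$ small. Differentiating in $\eta$ gives

$$|\gamma_\eta(j)-\gamma_0(j)|=O\{c_2\ell^{-\beta}(1+j/\ell)e^{-j/\ell}\},\qquad \gamma_0(0)-\gamma_\eta(0)\asymp c_2\ell^{-\beta}.$$

The first bound is $O(j^{-\beta})$, so both $\Gamma_d$ and $\Gamma_d-\gamma_0+\gamma_\eta$ lie in $\mathcal M(d,\beta,L)$. The divergence is $O(\eta^2+n\eta^2/\ell)=O(c_2^2)$. Since

$$C_x(\tfrac12,\tfrac12)=\tfrac14+\frac1{2\pi}\arcsin\frac{\Gamma(0)}{1+\Gamma(0)},$$

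the two targets differ by an amount of order $\ell^{-\beta}$. For small $c_2$, the total variation distance is at most $1/2$, and Le Cam's two-point argument gives (i).

For (ii), take $\ell=n$ and shift the AR(1) component by $\alpha=c_2n^{d-1/2}$. The divergence is

$$\frac{\alpha^2}{2\sigma^2}\{1-\vartheta_0^2+(n-1)(1-\vartheta_0)^2\}\le3c_2^2,$$

while $F_{1x}(0)$ changes by an amount of order $\alpha$. ∎

The last argument applies to any pair of kernels $q(r,\cdot)$ and $q(r+\alpha,\cdot)$. If $\Lambda(H_x^\alpha)(\mathbf u)$ had a nonzero derivative at $\alpha=0$, the bound $n^{d-1/2}$ would hold for the copula as well. Some invariance such as $\mathcal A_4$ is therefore needed.

## References

1. Arcones, M.A.: Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. Ann. Probab. **22**, 2242–2274 (1994)
2. Beran, J.: On the effect of long-range dependence on extreme value copula estimation with fixed marginals. Comm. Statist. Theory Methods **45** (2016)
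3. Bouezmarni, T., Camirand Lemyre, F., Quessy, J.-F.: A note on the large-sample behavior of two estimators of the conditional copula under serial data. Manuscript
4. Breidt, F.J., Crato, N., de Lima, P.: The detection and estimation of long memory in stochastic volatility. J. Econometrics **83**, 325–348 (1998)
5. Csörgő, S., Mielniczuk, J.: Random-design regression under long-range dependent errors. Bernoulli **5**, 209–224 (1999)
6. Deville, J.-C., Särndal, C.-E.: Calibration estimators in survey sampling. J. Amer. Statist. Assoc. **87**, 376–382 (1992)
7. Efromovich, S.: How to overcome the curse of long-memory errors. IEEE Trans. Inform. Theory **45**, 1735–1741 (1999)
8. Gijbels, I., Veraverbeke, N., Omelka, M.: Conditional copulas, association measures and their applications. Comput. Statist. Data Anal. **55**, 1919–1932 (2011)
9. Giraitis, L., Robinson, P.M., Samarov, A.: Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. J. Time Ser. Anal. **18**, 49–60 (1997)
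10. Hall, P., Heyde, C.C.: Martingale limit theory and its application. Academic Press, New York (1980)
11. Istas, J., Lang, G.: Quadratic variations and estimation of the local Hölder index of a Gaussian process. Ann. Inst. H. Poincaré Probab. Statist. **33**, 407–436 (1997)
12. Juditsky, A., Nemirovski, A.: Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. Appl. Comput. Harmon. Anal. **27**, 157–179 (2009)
13. Kulik, R., Lorek, P.: Some results on random design regression with long memory errors and predictors. arXiv:1102.4372 (2011)
14. Lévy-Leduc, C., Boistard, H., Moulines, E., Taqqu, M.S., Reisen, V.A.: Asymptotic properties of U-processes under long-range dependence. Ann. Statist. **39**, 1399–1426 (2011)
15. Ostrovsky, D., Harchaoui, Z., Juditsky, A., Nemirovski, A.: Structure-blind signal recovery. arXiv:1607.05712 (2016)
16. Patton, A.J.: Modelling asymmetric exchange rate dependence. Internat. Econom. Rev. **47**, 527–556 (2006)
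17. Simayi, Y.: Weak convergence of the sequential empirical copula processes under long-range dependence. arXiv:1801.02364 (2018)
18. van der Vaart, A.W., Wellner, J.A.: Weak convergence and empirical processes. Springer, New York (1996)
19. Veraverbeke, N., Omelka, M., Gijbels, I.: Estimation of a conditional copula and association measures. Scand. J. Stat. **38**, 766–780 (2011)

## A Assumptions

Let $\mathcal X$ be a compact interval with $x$ in its interior.

$\mathcal A_1$. The sequence $X$ is stationary and ergodic. On $\mathcal X$, the law of $X_t$ given its past has a density $f_t$ which, together with its first three derivatives, is bounded by a constant. Moreover, $f_X(x)=\mathrm Ef_t(x)>0$ and $\mathrm{Cov}\{f_0(x),f_j(x)\}=O(j^{-\delta})$ for some $\delta\in(0,1)$.

$\mathcal A_2$. The sequence $R$ is centered, stationary, Gaussian and independent of $X$, with $\Gamma(0)$ invertible and $\Gamma(j)\to0$. Given $(X,R)$, the $\mathbf Y_t$ are independent with densities $q(R_t,X_t,\cdot)$.

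$\mathcal A_3$. The function $q$ is positive and infinitely differentiable on $\mathbb R^m\times\mathcal X\times\mathbb R^2$. There is a bounded integrable function $\mathfrak g$ such that each partial derivative of $q$, including $q$ itself, is bounded by $L'e^{L'|r|}\mathfrak g(y_1)\mathfrak g(y_2)$. The constant $L'$ may depend on the derivative.

$\mathcal A_4$. For every $\alpha\in\mathbb R^m$ there are increasing bijections $\varphi_{1\alpha},\varphi_{2\alpha}$ of $\mathbb R$ with the following property. For every $r$, if $\mathbf Y$ has density $q(r,x,\cdot)$, then $(\varphi_{1\alpha}(Y_1),\varphi_{2\alpha}(Y_2))$ has density $q(r+\alpha,x,\cdot)$.

Gaussian ARMA and ARFIMA covariates satisfy $\mathcal A_1$. The models (1) satisfy $\mathcal A_3$ and $\mathcal A_4$ when $\mu_j$ and $\sigma_j>0$ are smooth and the conditional density of $(\xi_{1t},\xi_{2t})$ is positive and jointly smooth, with rapidly decreasing derivatives.

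## B Proofs

### B.1 Proof of Lemma 1

A Gaussian sequence with $\Gamma(j)\to0$ is mixing in the ergodic-theoretic sense, so $(X,R)$ is ergodic. By the ergodic and Arzelà–Ascoli theorems, almost surely, $n^{-1}\sum_tf_t(z)$, $\bar H_z$, its margins $\bar F_{jz}$, their inverses and $\bar C_z$ converge to their population versions. The convergence holds with two derivatives, locally uniformly, for $z$ near $x$. Also, $n^{-1}\sum_te^{L'|R_t|}$ stays bounded.

*The basic process.* Condition on $R$, and let $\mathcal F_t$ be generated by $R$ and the pairs $(X_{t'},\mathbf Y_{t'})$, $t'\le t$. Given $\mathcal F_{t-1}$, the pair $(X_t,\mathbf Y_t)$ has density $f_t(z)q(R_t,z,\mathbf y)$. For $\theta=(s,\mathbf y,\mathbf b)\in[-2,2]\times\mathcal Y^2\times[-1,1]^2$, put

$$I_t(\theta)=\mathbb I(-2\le z_t\le s,\ \mathbf Y_t\le\mathbf y+z_t\mathbf b),\qquad \mathbb M_n(\theta)=N^{-1/2}\sum_t[I_t(\theta)-\mathrm E\{I_t(\theta)\mid\mathcal F_{t-1}\}].$$

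The jumps are at most $N^{-1/2}$. The predictable covariances converge to those of white noise with intensity $f_X(x)\,\mathrm dz\otimes\mathrm dH_x$. The martingale central limit theorem [10, Corollary 3.1] therefore gives finite-dimensional convergence.

If $|\theta-\theta'|\le\eta$, then $I_t(\theta)\ne I_t(\theta')$ with conditional probability $O(h\eta e^{L'|R_t|})$. For $\eta\ge1/N$, Rosenthal's inequality for martingales [10, Theorem 2.12] gives

$$\mathrm E\{|\mathbb M_n(\theta)-\mathbb M_n(\theta')|^{12}\mid R\}=O(\eta^6+N^{-5}\eta)=O(\eta^6).$$

On a grid of mesh $\eta$ in five dimensions, the largest increment between neighbors thus has $L^{12}$ norm $O(\eta^{1/12})$. These bounds are summable over dyadic meshes. Within a cell of side $O(1/N)$, all indicators lie between two indicators of the same form whose normalized compensators differ by $O(N^{-1/2})$. Hence $\mathbb M_n$ is asymptotically equicontinuous.

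Now set

$$\mathbb E_n(\theta)=N^{-1/2}\sum_t\{I_t(\theta)-\mathbb I(-2\le z_t\le s)\,\bar H_{X_t}(\mathbf y+z_t\mathbf b)\}.$$

By the definition of $\bar H_z$, the compensators of the two sums cancel, so that

$$\mathbb E_n(\theta)=\mathbb M_n(\theta)-\int_{-2}^s\bar H_{x+hs'}(\mathbf y+s'\mathbf b)\,\mathbb M_n(\mathrm ds',\boldsymbol\infty,0).$$

Integration by parts shows that $\mathbb E_n$ converges weakly to a continuous process. So does

$$\mathbb G_n(s,\mathbf y)=f_X(x)^{-1}\int K(s'-s)\,\mathbb E_n(\mathrm ds',\mathbf y,0),\qquad |s|\le1,$$

and the limit of $\mathbb G_n(0,\cdot)\circ\mathbf F_x^{-1}$ is $\mathbb B$.

*First estimator.* Uniformly in $|s|\le1$, $Nw_t(x+hs)$ equals $K(z_t-s)$ times an affine function of $z_t-s$ whose coefficients tend to $1/f_X(x)$ and $0$. In particular, the weights are nonnegative with probability tending to one. They reproduce linear functions, so

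$$H_{x+hs,h}=\bar H_{x+hs}+N^{-1/2}\{\mathbb G_n(s,\cdot)+\tfrac12\kappa\mathfrak u_1\ddot H_x+o_{\mathbb P}(1)\}.\tag{9}$$

Taking $s=0$ and applying (2) proves the claim for $C_{xh}$.

*Second estimator.* Let $e_j(s,u)$ be the $j$th margin of $\mathbb G_n(s,\cdot)+\frac12\kappa\mathfrak u_1\ddot H_x$, evaluated at $F_{jx}^{-1}(u)$. Put

$$\gamma_j(s,u)=\bar F^{-1}_{j,x+hs}\{u-N^{-1/2}e_j(s,u)\}.$$

Here $u$ ranges over a compact neighborhood of $[u_0,1-u_0]$ in $(0,1)$. For $u=1$, set $e_j=0$ and $\gamma_j=\infty$. By (9) and monotonicity, the event $F_{jX_th}(Y_{jt})\le u$ lies between the events $Y_{jt}\le\gamma_j(z_t,u)\pm o_{\mathbb P}(N^{-1/2})$, uniformly.

As a function of $s$, $\gamma_j$ is a line plus $N^{-1/2}$ times a bounded, asymptotically equicontinuous function. The line has intercept $F_{jx}^{-1}(u)+o_{\mathbb P}(1)$ and slope $O_{\mathbb P}(h)$. Given $\eta>0$, cut $[-1,1]$ into a large fixed number of intervals. With probability at least $1-\eta$ for large $n$, the event is squeezed on each interval between two lines that are within $\eta N^{-1/2}$ of $\gamma_j$. Apply the equicontinuity of $\mathbb E_n$ to these lines, sum over the intervals, and let $\eta\to0$. This gives

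$$G_{xh}(\mathbf u)=\sum_tw_t(x)\,\bar H_{X_t}\{\gamma_1(z_t,u_1),\gamma_2(z_t,u_2)\}+N^{-1/2}\big[\mathbb G_n\{0,\mathbf F_x^{-1}(\mathbf u)\}+o_{\mathbb P}(1)\big].$$

The sum equals

$$\bar C_x(\mathbf u)+N^{-1/2}\Big\{\tfrac12\kappa\mathfrak u_1\ddot C_x(\mathbf u)-\sum_jC_x^{[j]}(\mathbf u)\sum_tw_t(x)e_j(z_t,u_j)+o_{\mathbb P}(1)\Big\}.$$

The operator $\mathcal L$ fixes $\ddot C_x$ and annihilates every function $C_x^{[j]}(\mathbf u)e(u_j)$ with $e(1)=0$. Applying (2), with $C_x$ in the role of $H_x$, completes the proof. ∎

### B.2 Proof of Lemma 2

An entry of $\hat f\Sigma$ has the form $(Wh)^{-1}\sum_tV_t^iz_t^jK(z_t)$. Its martingale part has variance $O\{1/(Wh)\}=O(k^{-4})$. Its compensator is

$$\Big\{\int z^jK(z)\,\mathrm dz\Big\}\frac1W\sum_tV_t^if_t(x)+O(h),$$

and the average appearing here has variance $O(W^{-\delta})$. For small $\varepsilon$, it follows that $\mathrm E\|\hat f\Sigma-f_X(x)\Sigma_0\|^2=O(k^{-4})$. The same bound holds for $\mathrm E\{\hat f-f_X(x)\}^2$.

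A slot is therefore irregular with probability $O(k^{-2})$, and a group with probability $O(1/k)$. Since $M=o(n)$, the claim about $\nu_s$ follows. In a regular slot, $\Sigma^{-1}\Sigma_0=I+O(1/k)$, which gives the claim about $v_t$. ∎

### B.3 Proof of Lemma 3

From now on, a linear change of variable in $q$ allows one to take $\Gamma(0)=I$. Expectations are conditional on $X$. The symbol $\lesssim$ hides a factor $O_{\mathbb P}(k^{c'})$, where $c'$ is an absolute constant. The letter $c$ denotes positive exponents depending only on $d,\beta,\tau$. For small $\varepsilon$, a bound $\lesssim n^{-c}$ therefore tends to zero, even after summation over the $O(k^2)$ values of $(s,a,b)$.

Call a function $\Phi(r_1,r_2,\dots)$ *tame* if each partial derivative is bounded by $L''\exp(L''\sum_{i\in\mathcal I}|r_i|)$ for some index set $\mathcal I$ with $|\mathcal I|\le L''$, where $L''$ depends only on the order of the derivative. The product of two tame functions is tame. Their derivatives have bounded expectations whenever each argument is standard normal.

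*A polynomial approximation.* Take at most $2J$ slots, ordered in time, whose starting points are at mutual distances $\ell_{ij}\ge\ell\ge kW$. Choose a time $t_i$ in each slot, with relative position $V_i$, and write $R_{\mathbf t}=(R_{t_i})_i$. For $i>j$, put

$$\widetilde\Gamma_{ij}=\sum_\iota\sum_{l<P}\binom{-D_\iota}{l}\Omega_\iota\,\ell_{ij}^{-D_\iota-l}\{W(V_i-V_j)\}^l,\qquad \widetilde{\mathcal D}=\sum_{i>j}\nabla_i^\top\widetilde\Gamma_{ij}\nabla_j.$$

If $\Phi$ is tame and $Z$ is a standard normal vector, then

$$\mathrm E\,\Phi(R_{\mathbf t})=\sum_{l<P}\frac1{l!}\,\mathrm E\,\widetilde{\mathcal D}^l\Phi(Z)+O\{k^2(\ell^{-\beta}+n^{-1})\}.\tag{10}$$

The sum is a polynomial of degree at most $P^2$ in each $V_i$.

To prove (10), multiply all cross-covariances of the $R_{t_i}$ by $\lambda\in[0,1]$. The Gaussian interpolation identity states that

$$\frac{\mathrm d}{\mathrm d\lambda}\mathrm E_\lambda\Phi=\mathrm E_\lambda\mathcal D\Phi,\qquad \mathcal D=\sum_{i>j}\nabla_i^\top\Gamma(t_i-t_j)\nabla_j.\tag{11}$$

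For small $\varepsilon$, $\sum_{i>j}\|\Gamma(t_i-t_j)\|=O(k^2W^{-D})=O(1/k)$. Taylor's formula in $\lambda$ then has remainder $O(k^{-P})=O(1/n)$. By (3), $\|\Gamma(t_i-t_j)-\widetilde\Gamma_{ij}\|=O(\ell^{-\beta}+k^{-P})$. Replacing $\mathcal D$ by $\widetilde{\mathcal D}$ gives (10).

*The conditional mean.* By $\mathcal A_3$, Taylor's formula in the covariates gives

$$\int\chi_{ab}\prod_iq(r_i,x+hz_i,\mathbf y^i)\,\mathrm d\mathbf y^i=\Phi^0(r)+h\sum_iz_i\Phi^i(r)+h^2\sum_{i,j}z_iz_j\Phi^{ij}(r)+O\Big\{h^3\Big(\sum_ie^{L'|r_i|}\Big)^3\Big\}.\tag{12}$$

The coefficients are tame, because the undifferentiated factors integrate to one. At $r=R_{\mathbf t}$, the remainder has $L^2$ norm $O(k^3h^3)$.

Apply (10) to each coefficient, for the slots of one regular group. Here $\ell=n^\tau\ge kW$, and the total error is $\lesssim n^{-\tau\beta}+h^3$. By (4), this is $o(N^{-1/2})$. What remains is a polynomial in the $(V_i,z_i)$. By (5), its average with weights $v_{\mathbf t}$ is its integral against $\prod_iK(z_i)\,\mathrm dz_i\,\mathrm dV_i$. That integral is the same for all regular groups of scale $s$.

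The terms with $l=0$ add up to $\int\chi_{ab}\,\mathrm d(H^h)^{\otimes J}+O(k^3h^3)$. This integral equals $\int C^h\,\mathrm d\mathcal B_{ab}$, since the two order statistics in $\chi_{ab}$ come from disjoint subsamples.

The other terms depend on $s$ only through $\ell_{ij}=(i-j)Wg_02^s$. They are multiples of $2^{-\gamma s}$, where $\gamma$ is a sum of between 1 and $P-1$ of the numbers $D_\iota+l$, $l<P$. There are at most $S$ such sums, and each is at least $D$. ∎

### B.4 Proof of Lemma 4

Let $\mathcal V$ be the set of times in complete blocks with $|z_t|\le1$. Then $|\mathcal V|=O_{\mathbb P}(N)$, and $1/\nu_s\lesssim1/N$ by Lemma 2. Fix $(s,a,b)$. Steps 1 and 2 replace the responses by an i.i.d. sample, each changing $T_s$ by a quantity of variance $\lesssim N^{-1}n^{-c}$. The couplings used do not depend on $(s,a,b)$.

Both steps use the following remark. Suppose that two arrays of responses are coupled independently over $t$ and differ at time $t$ with probability $p_t$. The groups are disjoint and their statistics lie in $[0,1]$. The difference between the two versions of $T_s$ therefore has variance at most

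$$\nu_s^{-2}\sum_{t\in\mathcal V}p_t.\tag{13}$$

**Step 1: freezing the covariate.** Given $R$, couple $\mathbf Y_t$ with $\mathbf Y_t'$ of density $q(R_t,x,\cdot)$, so that $p_t=O(he^{L'|R_t|})$. Let $T_s'$ be the corresponding statistic. By (13), $\mathrm E\,\mathrm{Var}(T_s-T_s'\mid R)\lesssim h/N$.

Let $\Theta^0,\Theta^1,\Theta^2$ be the averages, formed as in (6), of the coefficients of $1,h,h^2$ in (12). Then $\mathrm E(T_s'\mid R)=\Theta^0(R)$. Up to a term of $L^2$ norm $O(k^3h^3)$,

$$\mathrm E(T_s-T_s'\mid R)=h\Theta^1(R)+h^2\Theta^2(R).$$

Define the distance between two groups as the smallest distance between starting points of their slots. At most $2J$ groups are at distance $iW$ from a given one.

For two groups at distance $iW$ with $i\ge k$, apply (10) to the products $\Phi^j(R_{\mathbf t})\Phi^{j'}(R_{\mathbf t'})$. The resulting polynomial is multiplied by $z_{t_j}z_{t'_{j'}}$. Its average vanishes by (5), because $\int zK=0$. Each pair with $i<k$ contributes $\lesssim1$. Hence

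$$\mathrm E\,\Theta^1(R)^2\lesssim\frac1N+\frac1N\sum_{1\le i\le n/W}(iW)^{-\beta}+n^{-\tau\beta}\lesssim n^{-2/5-c},$$

since $\beta>2/5$ and $\tau\beta>2/5$.

For distinct groups, interpolate as in (11), scaling only the covariances between the two groups. This bounds the covariance of tame functions of $R_{\mathbf t}$ and $R_{\mathbf t'}$ by $O\{\sum_{j,j'}\|\Gamma(t_j-t'_{j'})\|\}$. Thus $\mathrm{Var}\,\Theta^2(R)\lesssim N^{-1}+n^{-D}$. Since $Nh^2=n^{2/5+o(1)}$ and $Nh^4=O(1)$, one obtains $\mathrm{Var}(T_s-T_s')\lesssim N^{-1}n^{-c}$.

**Step 2: removing the serial dependence.** Regard $R$ as a vector indexed by $\mathcal V$, with covariance matrix $I+\Xi$. Let $\Pi$ be the orthogonal projection that subtracts from each component the mean of the components in its block.

By $\mathcal A_4$, the joint conditional law of all the $T_s'(a,b)$ is unchanged when a constant vector is added to $R$ on each block. One may therefore replace $R$ by $\Pi R+(I-\Pi)R'$, where $R'$ is an independent standard normal vector. Equivalently, one may replace $R$ by $AZ$, where $Z$ is standard normal and

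$$A=(I+\Pi\Xi\Pi)^{1/2}.$$

Define $\Xi'_{tt'}=\Xi_{tt'}$ if the blocks of $t$ and $t'$ are equal or adjacent. Otherwise put $\Xi'_{tt'}=\Gamma(t-t')-\Gamma(t^*-t')$, where $t^*$ is the first time in the block of $t$. Then $\Pi\Xi'=\Pi\Xi$. With $j=|t-t'|$, condition (3) shows that $\|\Xi'_{tt'}\|$ is $O(j^{-D})$ for $1\le j\le2M$, and $O(Mj^{-1-D}+j^{-\beta})$ for $j>2M$.

By $\mathcal A_1$, two distinct times both belong to $\mathcal V$ with probability $O(h^2)$. Hence

$$\|\Xi'\|^2\lesssim Nh\Big(M^{1-2D}+\sum_{j\le n}j^{-2\beta}\Big)\lesssim Nn^{-c},\tag{14}$$

$$\sum_{t,t'}\|\Xi'_{tt'}\|\lesssim Nh\Big(M^{1-D}+\sum_{j\le n}j^{-\beta}\Big)\lesssim Nn^{2\tau D-c}.\tag{15}$$

Bound (14) uses (4) and $\beta>2/5$. Bound (15) also uses $\beta+2\tau D>4/5$. This follows from (4), since

$$\beta+2\tau D>\frac2{5\tau}+\tau-\frac15\ge2\sqrt{2/5}-\frac15>1.$$

For $y\ge-1$, both $|\sqrt{1+y}-1|$ and its square are at most $|y|$. So $A_0=A-I$ satisfies $\|A_0\|\le\|\Xi'\|$ and $\|A_0^2\|\le\|\Xi'\|$.

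By $\mathcal A_4$, the $L^1(\mathrm d\mathbf y)$ norms of the $r$-derivatives of $q(r,x,\cdot)$ do not depend on $r$. Given $Z$, couple the responses generated by $AZ$ with responses $\mathbf Y_t^0$ of density $q(Z_t,x,\cdot)$, so that $p_t=O\{|(A_0Z)_t|\}$. The $\mathbf Y_t^0$ are i.i.d. with law $H_x$. By (13) and (14), the expected conditional variance of the change in the statistic is $\lesssim N^{-2}|\mathcal V|^{1/2}\|A_0\|\lesssim N^{-1}n^{-c}$.

The conditional mean of the change is $F(Z)=\Theta^0(AZ)-\Theta^0(Z)$. Expansion in Hermite polynomials gives the standard inequality

$$\mathrm{Var}\,F(Z)\le|\mathrm E\nabla F(Z)|^2+\tfrac12\,\mathrm E\|\nabla^2F(Z)\|^2.\tag{16}$$

The Hessian $\mathsf H$ of $\Theta^0$ is block diagonal, with one block per group, and the partial derivatives of $\Phi^0$ up to order three are bounded. Therefore $\|\mathsf H\|_{\rm op}\lesssim1/N$ and $\|\mathsf H(r)-\mathsf H(r')\|\lesssim|r-r'|/N$. Now $\nabla^2F=A\mathsf H(AZ)A-\mathsf H(Z)$, and Hölder's inequality for Schatten norms gives

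$$\|A\mathsf HA-\mathsf H\|\le\|\mathsf H\|_{\rm op}\,(2\|A_0\|+\|A_0^2\|).$$

Since $\mathrm E|A_0Z|^2=\|A_0\|^2$, the second term of (16) is $\lesssim N^{-2}\|\Xi'\|^2\lesssim N^{-1}n^{-c}$.

For the first term, note that $\Phi^0$ is symmetric in its $J$ arguments and invariant under a common shift. With i.i.d. arguments, the vectors $\mathrm E\nabla_i\Phi^0$ are equal and sum to zero, so they all vanish. Thus $\mathrm E\nabla\Theta^0(Z)=0$ and $\mathrm E\nabla F=A\mathbf e$, where $\mathbf e=\mathrm E\nabla\Theta^0(AZ)$.

Invariance under block shifts gives $\Pi\mathbf e=\mathbf e$ and $\mathbf e=\mathrm E\nabla\Theta^0(R)$. The times within a tuple $\mathbf t$ are at least $n^\tau/2$ apart. By (11), applied to $\nabla_i\Phi^0$, every component of $\mathbf e$ is $\lesssim N^{-1}n^{-\tau D}$. Consequently, by (15),

$$|A\mathbf e|^2=|\mathbf e|^2+\mathbf e^\top\Xi'\mathbf e\lesssim N^{-2}n^{-2\tau D}\big(N+Nn^{2\tau D-c}\big)\lesssim N^{-1}n^{-c}.$$

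Let $T_s^0$ be the statistic computed from the $\mathbf Y_t^0$. Steps 1 and 2 show that the centered versions of $T_s$ and $T_s^0$ differ by $o_{\mathbb P}(N^{-1/2})$, uniformly in $(s,a,b)$.

**Step 3: the i.i.d. statistic.** Put $\mathbf U_t=(F_{1x}(Y_{1t}^0),F_{2x}(Y_{2t}^0))$, and work on this uniform scale. Consider the first-order Hoeffding projections, at a point $\mathbf w$, of the indicator defining $\chi_{ab}$.

The argument $\mathbf y^0$ contributes $\int\{\mathbb I(\mathbf w\le\mathbf u)-C_x(\mathbf u)\}\,\mathrm d\mathcal B_{ab}(\mathbf u)$. Given $\mathbf y^0=\mathbf u$, fixing one of the next $k$ arguments at $\mathbf w$ changes the probability of the first inequality by

$$-\{\mathbb I(w_1<u_1)-u_1\}\,\mathbb P\{\mathrm{Bin}(k-1,u_1)=a-1\}.$$

The last probability, multiplied by $k$, is the density of $B_a$ at $u_1$. These $k$ arguments therefore contribute $-\int C_x^{[1]}(\mathbf u)\{\mathbb I(w_1\le u_1)-u_1\}\,\mathrm d\mathcal B_{ab}(\mathbf u)$ in total. The last $k$ arguments are treated in the same way. The first projection of the symmetric kernel $\chi_{ab}$ is thus $J^{-1}\int\mathcal L\{\mathbb I(\mathbf w\le\cdot)-C_x\}\,\mathrm d\mathcal B_{ab}$.

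By Lemma 2, $\sum_{t\in\text{slot}}v_t^2=O_{\mathbb P}(k^{-4})$ uniformly over regular slots. The Hoeffding terms of order at least two therefore have total variance $O_{\mathbb P}(k^{-8})$ in each group. Since $\nu_s\asymp N/k^5$, their contribution to $T_s^0$ has variance $O_{\mathbb P}(N^{-1}k^{-3})$. This remains negligible after summation over $(s,a,b)$. Hence, uniformly,

$$T_s^0-\mathrm ET_s^0=\int\mathcal L\Big[\sum_t\varpi_{ts}\{\mathbb I(\mathbf U_t\le\cdot)-C_x\}\Big]\mathrm d\mathcal B_{ab}+o_{\mathbb P}(N^{-1/2}),$$

where $\varpi_{ts}=v_t/(J\nu_s)$ on the regular groups of scale $s$, and $\varpi_{ts}=0$ elsewhere.

Let $\varpi_t=K(z_t)/\{Nf_X(x)\}$ for $t\in\mathcal V$. By Lemma 2, $\varpi_{ts}=\{1+o_{\mathbb P}(1)\}\varpi_t$ on its support. Since $\sum_t\varpi_{ts}=1$ and $\sum_t\varpi_t\to1$, one has $\sum_t|\varpi_{ts}-\varpi_t|=o_{\mathbb P}(1)$. All these weights are $O_{\mathbb P}(1/N)$, so $N\sum_t(\varpi_{ts}-\varpi_t)^2=o_{\mathbb P}(1)$.

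Quadrants form a Vapnik–Chervonenkis class. By symmetrization and the entropy bound in [18], the expected supremum of a weighted empirical process over quadrants is at most a universal constant times the Euclidean norm of the weights. One can thus replace $\varpi_{ts}$ by $\varpi_t$ and take

$$\mathbb B_n(\mathbf u)=\sqrt N\sum_{t\in\mathcal V}\varpi_t\{\mathbb I(\mathbf U_t\le\mathbf u)-C_x(\mathbf u)\}.$$

Finally, $N\sum_t\varpi_t^2\to\mathfrak u_2/f_X(x)$ and $\sqrt N\max_t\varpi_t\to0$ in probability. The central limit theorem for sums of independent processes [18, Theorem 2.11.1] shows that $\mathbb B_n$ converges weakly to $\mathbb B$. ∎
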